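\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[textwidth=6.1in,textheight=9in,centering]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{One Gradient Inequality Explains Gauge-Controlled\\ Specialization in ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rescaling the two weights of a ReLU neuron leaves its output unchanged, but it can decide whether that neuron ends up carrying a feature. Wang (2026) proved this for duplicate students of a single teacher: with opposite weight imbalances, one student learns the teacher and the coefficients of the rest vanish. We give a short, self-contained proof of this theorem. It rests on one Polyak--\L{}ojasiewicz inequality that holds along the whole trajectory, starting at initialization. The proof uses no limiting system, trajectory comparison, or Hessian. It also strengthens the result. The required imbalance does not grow with the width, exponential decay begins at time zero, and the initial angle may be anywhere in $(0,\pi)$ rather than $(0,\pi/3]$.
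\end{abstract}

\section{Introduction}
An overparameterized network can divide a feature among its neurons in many ways, and the loss does not distinguish between them. Training makes the choice. What determines it when the neurons start out computing the same function?

\citet{wang2026} showed that the relative scale of input and output weights is enough. Consider $m$ students with identical initial contributions, trained on one ReLU teacher with Gaussian inputs. Give one of them the imbalance $a^2-\|w\|^2=+D$ and the others $-D$. For large $D$, the first student converges to the teacher and all other coefficients converge to zero.

Wang's proof has three stages. The first establishes convergence of the $D=\infty$ system through an invariant region and three arc-cosine kernel inequalities. The second compares the true trajectory with the limiting one by a weighted Gronwall estimate, which requires $D\ge Am^{\nu/2}$ with $\nu>3/2$. The third traps the trajectory near the solution, using second-order regularity of the kernel, a Gram matrix, and a loss barrier.

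We replace these stages by a single argument about the true flow. On a fixed compact region containing the initialization, the gradient in the fast variables controls the loss, and the loss controls the distance to the selected representation. While the trajectory is in this region, the loss therefore decays at rate proportional to $D$, and the slow directions move by only $O(D^{-2})$. Three sign checks then show that it never leaves. All constants are independent of the width and the dimension.

\section{Related work}
\paragraph{Imbalance and neuron selection.}
The result we reprove is Theorem~3.3 of \citet{wang2026}, including the width-uniform estimates of Theorem~C.3 there. We know of no other proof. From that paper we keep the reduction to two effective neurons, the case split of stationary points by the sign of an angle, and the projection that keeps the selected weight away from zero (its Proposition~B.1, Theorem~B.6, and Lemma~B.3). We prove everything we use from them. The effect of imbalance on feature learning was studied earlier by \citet{kunin2024}.

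\paragraph{Teacher--student landscapes.}
The Gaussian gradient formula \eqref{eq:gauss} of \citet{tian2017} is the only result we quote. Pairing the gradient with the displacement from a global minimizer is a device of \citet{yehudai2020}, \citet{zhou2021}, and \citet{xu2023}. The splitting of a ReLU into linear and even parts is standard and also appears in \citet{zhou2021}. Polyak--\L{}ojasiewicz inequalities fail near minimizers at which several students share a teacher \citep{safran2021}. Our region excludes those minimizers. \citet{li2026} classify stationary points for a different two-student problem, with two teachers and fixed output weights.

\paragraph{Gradient inequalities and conservation.}
That a gradient inequality gives exponential decay goes back to \citet{polyak1963}. Using the decay to keep a trajectory where the inequality holds is familiar from lazy training \citep{du2019,chizat2019}. Here only the redundant directions are lazy. Conservation of the imbalance is shown in \citet{du2018}. Our lower bound on the redundant coefficients uses an approximate version of the quantity $w_k^\top w_j-a_ka_j$, which is conserved in linear networks \citep{arora2018,du2018}.

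\section{Theory}
We describe the flow, state the theorem, and explain the argument. The appendices contain the complete proof.

\paragraph{Notation.}
Inputs are $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and $\sigma_w(x)=\max\{w^\top x,0\}$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Gaussian $L^2$. For vectors, $\|\cdot\|$ is Euclidean. If $v,w$ are unit vectors, then $\|\sigma_v\|^2=1/2$ and $0\le\langle\sigma_v,\sigma_w\rangle\le1/2$, with equality on the right only for $v=w$.

\subsection{Gradient flow and conserved imbalance}
Fix a unit teacher vector $u$. For weights $a_i\in\R$ and $w_i\in\R^d\setminus\{0\}$, the residual and loss are
\[
 R=\sum_{i=1}^m a_i\sigma_{w_i}-\sigma_u,\qquad \cL=\tfrac12\|R\|^2 .
\]
Neuron $i$ has coefficient $q_i=a_i\|w_i\|$, direction $s_i=w_i/\|w_i\|$, and imbalance $\delta_i=a_i^2-\|w_i\|^2$. For a unit vector $v$, put $\cT(v)=\E[R(x)\1_{\{v^\top x>0\}}x]$. Then $v^\top\cT(v)=\langle R,\sigma_v\rangle$, and $\|\cT(v)\|\le\|R\|$ by Cauchy--Schwarz. Euclidean gradient flow on $\cL$ is
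\begin{equation}\label{eq:flow}
 \dot a_i=-w_i^\top\cT(s_i),\qquad \dot w_i=-a_i\cT(s_i),
\end{equation}
so $\dot\delta_i=0$. For unit vectors $v,w$ at angle $\alpha\in[0,\pi]$, integration in polar coordinates gives \citep{tian2017}
\begin{equation}\label{eq:gauss}
 2\pi\,\E\bigl[\sigma_w(x)\1_{\{v^\top x>0\}}x\bigr]=(\pi-\alpha)w+\sin\alpha\;v .
\end{equation}
The angle is a Lipschitz function of $(v,w)$. Hence \eqref{eq:flow} is locally Lipschitz where all $w_i\ne0$, and it has a unique maximal solution there, on an interval $[0,t_{\max})$.

\subsection{Selection among duplicate students}
Choose an index $k$ and a unit vector $s_0$ at angle $\phi$ from $u$, and initialize
\begin{equation}\label{eq:init}
 q_i(0)=\frac1m,\quad s_i(0)=s_0\quad(1\le i\le m),\qquad
 \delta_k=+D,\qquad \delta_j=-D\quad(j\ne k).
\end{equation}
The initial predictor is $\sigma_{s_0}$ for every $k$ and $D$.

\begin{theorem}\label{thm:main}
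For each $\eta\in(0,\pi/4]$ there are $D_0,c,C>0$, depending only on $\eta$, with the following property. Let $m\ge2$, $\phi\in[2\eta,\pi-2\eta]$, and $D\ge D_0$. Then the flow \eqref{eq:flow} from \eqref{eq:init} exists for all time, with every $w_i\ne0$. For all $t\ge t_0\ge0$,
\begin{align}
 \cL(t)&\le\cL(t_0)\,e^{-cD(t-t_0)},\label{eq:decay}\\
 \|q_k(t)s_k(t)-u\|+\sum_{j\ne k}|q_j(t)|&\le C\sqrt{\cL(t)},\label{eq:distance}\\
 \int_{t_0}^\infty\|\dot s_j\|\dd t&\le\frac{C\,\cL(t_0)}{(m-1)D^2}\qquad(j\ne k).\label{eq:motion}
\end{align}
In particular, $q_k\to1$, $s_k\to u$, and $q_j\to0$ for every $j\ne k$.
\end{theorem}

The neuron that receives $+D$ is thus the only one to specialize, and moving $+D$ to another index moves the selection with it. Every compact subinterval of $(0,\pi/3]$ lies in some $[2\eta,\pi-2\eta]$, and $\cL(0)\le1/2$. So Theorem~3.3 of \citet{wang2026} follows, with capture time $t_{\rm cap}=0$ or any later time of order $1/D$. By \eqref{eq:decay} and \eqref{eq:distance}, any fixed accuracy is reached within time $O(1/D)$.

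Neither endpoint of $(0,\pi)$ can be added. At $\phi=0$ the initialization is stationary. At $\phi=\pi$, formula \eqref{eq:gauss} shows that no direction moves.

\subsubsection{Why one inequality suffices}\label{sec:why}
By symmetry the neurons $j\ne k$ stay equal. Write
\begin{equation}\label{eq:variables}
\begin{gathered}
 q=q_k,\qquad v=s_k,\qquad z=qv,\qquad s=s_j,\qquad P=(m-1)q_j,\\
 R=q\sigma_v+P\sigma_s-\sigma_u,\qquad T=\cT(v),\qquad B=\langle R,\sigma_s\rangle .
\end{gathered}
\end{equation}
The variables $z$ and $P$ are fast, and $T$ and $B$ are the corresponding derivatives of the loss. On a compact region $\cK$ that does not depend on $m$ or $D$, we prove
\[
 \|z-u\|+|P|\ \lesssim\ \|R\|\ \lesssim\ \bigl(\|T\|^2+B^2\bigr)^{1/2}.
\]
The first bound uses only $\E[R]$ and $\E[Rx]$. The second is the gradient inequality. To prove it, we compare a ReLU with the linear function gated by the selected neuron. Their difference is even, nonnegative, and supported on a double wedge, so its correlation with $R$ is easy to estimate.

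The imbalances give $-\dot\cL\ge D(\|T\|^2+B^2)\gtrsim D\cL$ and $\|\dot s\|\le|P|\,\|R\|/D\lesssim\cL/D$. Integrating these two bounds yields the theorem, provided the flow stays in $\cK$. We let $P$ range over $[-20,1]$, so we never have to show that it remains positive. With this much room, crude estimates keep the flow inside.

\section{Conclusion}
Selection by imbalance follows from a gradient inequality that is already valid at initialization. This removes the passage through $D=\infty$, and with it the dependence of the threshold on the width. As in \citet{wang2026}, one constant comes from compactness and is not explicit. We have treated that paper's main theorem, and do not revisit its separate results on one student, perturbed initializations, or discrete steps.

\appendix
\numberwithin{equation}{section}
\section*{Appendices}
Appendix~\ref{app:dynamics} computes the velocities of the reduced variables. Appendix~\ref{app:inequality} proves the gradient inequality and involves no dynamics. Appendix~\ref{app:proof} keeps the flow in the region and completes the proof. All constants, including those in $O(\cdot)$, depend only on $\eta$.

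\section{Exact dynamics of the two effective neurons}\label{app:dynamics}
Conservation of the imbalance makes $a_k$ and $\|w_j\|$ large. This alone separates the fast variables from the slow direction.

\begin{lemma}\label{lem:dynamics}
On $[0,t_{\max})$, the neurons $j\ne k$ coincide, all $w_i$ lie in $\operatorname{span}\{u,s_0\}$, $q>0$, and $\|R\|\le1$. In the notation \eqref{eq:variables}, $\dot P$ has the sign of $-B$, and
\begin{gather}
 -\dot\cL\ge D\bigl(\|T\|^2+B^2\bigr),\qquad
 \|\dot s\|\le\frac{|P|\,\|R\|}{(m-1)D},\label{eq:rates}\\
 \|\dot z+DT\|\le\frac{2q^2\|R\|}{D},\qquad
 |\dot q_j+DB|\le\frac{2P^2\|R\|}{D}.\label{eq:velocities}
\end{gather}
\end{lemma}

\begin{proof}
The first two properties define a linear subspace of the parameters. By \eqref{eq:gauss} the vector field is tangent to it, so it is invariant. Conservation gives $a_k^2=D+\|w_k\|^2$ and $\|w_j\|^2=D+a_j^2$. Thus $a_k$ stays positive, $\|w_k\|^2\le q^2/D$, and $a_j^2\le q_j^2/D\le P^2/D$. The loss is nonincreasing, so $\|R\|\le\|\sigma_{s_0}-\sigma_u\|\le1$. By \eqref{eq:flow},
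\[
 -\dot\cL\ge\|\dot w_k\|^2+\dot a_j^2=a_k^2\|T\|^2+\|w_j\|^2B^2,\qquad
 \|\dot s\|\le\frac{\|\dot w_j\|}{\|w_j\|}\le\frac{|q_j|\,\|R\|}{\|w_j\|^2},
\]
which gives \eqref{eq:rates}. Differentiating $z=a_kw_k$ and $q_j=a_j\|w_j\|$ yields
\[
 \dot z=-(D+\|w_k\|^2)T-w_kw_k^\top T,\qquad \dot q_j=-(D+2a_j^2)B .
\]
The remaining claims follow because $\|T\|,|B|\le\|R\|$.
\end{proof}

\section{The gradient inequality}\label{app:inequality}
Orient the plane so that $u$ is the rotation of $s_0$ by $+\phi$. Let $n$ be the rotation of $s$ by $+\pi/2$, put $e_\alpha=\cos\alpha\,s+\sin\alpha\,n$, and write
\[
 v=e_\gamma,\qquad u=e_\psi,\qquad \theta=\gamma-\psi .
\]
We regard $(q,P,\gamma,\psi)$ as free variables, with $z,R,T,B$ given by \eqref{eq:variables}. By rotation invariance and \eqref{eq:gauss}, $\|R\|$, $\|T\|$, and $B$ are continuous functions of these four numbers alone. This remains true at $q=0$, since $\gamma$ is kept as a coordinate. Define
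\[
 \cK=\bigl\{q\ge0,\quad -20\le P\le1,\quad 0\le\gamma\le\pi,\quad
 \eta\le\psi\le\pi-\eta,\quad \|R\|\le1\bigr\}.
\]
On $\cK$ the angle between $v$ and $u$ is $|\theta|<\pi$, so \eqref{eq:gauss} gives
\begin{equation}\label{eq:T}
 2\pi T=\pi z+P(\pi-\gamma)s-(\pi-|\theta|)u+(P\sin\gamma-\sin|\theta|)v .
\end{equation}

\subsection{The loss controls the parameters}
A small residual forces both $z+Ps\approx u$ and $\|z\|+P\approx1$. Since $s$ is separated from $u$, these are compatible only when $P\approx0$.

\begin{lemma}\label{lem:moments}
The set $\cK$ is compact. There is $C_1>0$ such that, on $\cK$,
\[
 \|z+Ps\|\le3,\qquad \|z-u\|+|P|\le C_1\|R\| .
\]
\end{lemma}

\begin{proof}
We have $\E[Rx]=(z+Ps-u)/2$ and $\E[R]=(q+P-1)/\sqrt{2\pi}$. By Cauchy--Schwarz,
\[
 \|z+Ps-u\|\le2\|R\|,\qquad |q+P-1|\le3\|R\| .
\]
Hence $\|z+Ps\|\le3$ and $q\le24$, so the closed set $\cK$ is compact. Since $q=\|z\|$, the numbers $\|u-Ps\|$ and $1-P$ differ by at most $5\|R\|$. Both lie in $[0,21]$, so
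\[
 2|P|(1-\cos\psi)=\bigl|\,\|u-Ps\|^2-(1-P)^2\bigr|\le210\|R\| .
\]
Finally, $\cos\psi\le\cos\eta<1$ and $\|z-u\|\le|P|+2\|R\|$.
\end{proof}

\subsection{The gradient controls the loss}
For a unit vector $w$, consider the function
\[
 h_w(x)=\sigma_w(x)-\1_{\{v^\top x>0\}}w^\top x
       =|w^\top x|\,\1_{\{(v^\top x)(w^\top x)<0\}}\quad\text{a.e.}
\]
It is even, so only the even part of $R$ contributes to $\langle R,h_w\rangle$:
\begin{equation}\label{eq:wedge}
 \langle R,h_w\rangle=\tfrac12\E\bigl[\bigl(q|v^\top x|+P|s^\top x|-|u^\top x|\bigr)h_w(x)\bigr].
\end{equation}
We use $w=u$ and $w=s$. Pairing $R$ with $R+h_u=\1_{\{v^\top x>0\}}(z-u)^\top x+P\sigma_s$ gives
\begin{equation}\label{eq:wedge-u}
 \|R\|^2=(z-u)^\top T+PB-\langle R,h_u\rangle .
\end{equation}
For $w=s$, the left side of \eqref{eq:wedge} is $B-s^\top T$. Write the projection of $x$ onto the plane as $\pm\varrho\,e_{\alpha-\pi/2}$, where $\alpha$ is uniform on $(0,\pi)$ and independent of $\varrho$, and $\E\varrho^2=2$. Then $e_\beta^\top x=\pm\varrho\sin(\alpha-\beta)$, and $h_s=\varrho\sin\alpha\,\1_{\{\alpha<\gamma\}}$. Therefore
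\begin{equation}\label{eq:wedge-s}
 \pi(B-s^\top T)=qI(\gamma)+PI(0)-I(\psi),\qquad
 I(\beta):=\int_0^\gamma\sin\alpha\,|\sin(\alpha-\beta)|\dd\alpha .
\end{equation}
Two of these integrals are
\begin{equation}\label{eq:I}
\begin{aligned}
 I(0)&=\tfrac12(\gamma-\sin\gamma\cos\gamma)=\int_0^\gamma\sin^2\alpha\dd\alpha,\\
 I(\gamma)&=\tfrac12(\sin\gamma-\gamma\cos\gamma)=\tfrac12\int_0^\gamma\alpha\sin\alpha\dd\alpha .
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:PL}
There is $c>0$ such that $\|T\|^2+B^2\ge c\cL$ on $\cK$.
\end{proposition}

\begin{proof}
Put $\Gamma=(\|T\|^2+B^2)^{1/2}$. The event $(v^\top x)(u^\top x)<0$ has probability $|\theta|/\pi$, and on it $|u^\top x|\le|(z-u)^\top x|$. Cauchy--Schwarz and the Gaussian fourth moment give $\|h_u\|\le(3|\theta|/\pi)^{1/4}\|z-u\|$. By \eqref{eq:wedge-u} and Lemma~\ref{lem:moments},
\[
 \|R\|^2\le C_1\|R\|\bigl(\Gamma+|\theta|^{1/4}\|R\|\bigr).
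\]
Thus $\|R\|\le2C_1\Gamma$ whenever $|\theta|\le(2C_1)^{-4}$. The part of $\cK$ where $|\theta|\ge(2C_1)^{-4}$ is compact, and $\cL\le1/2$. It therefore suffices to show that $\Gamma>0$ when $\theta\ne0$.

Suppose that $T=0$, $B=0$, and $\theta\ne0$. The component of \eqref{eq:T} along $e_{\gamma-\pi/2}$ reads
\begin{equation}\label{eq:tangent}
 P(\pi-\gamma)\sin\gamma=(\pi-|\theta|)\sin\theta .
\end{equation}
The right side is nonzero, so $0<\gamma<\pi$ and $P$ has the sign of $\theta$.

\emph{Case $\theta>0$.} Since $\theta<\gamma$, equation \eqref{eq:tangent} gives $P\sin\gamma\ge\sin\theta$. We also have the vector identity $\sin\theta\,s=\sin\gamma\,u-\sin\psi\,v$. Where $u^\top x$ and $v^\top x$ have opposite signs, it implies $\sin\theta\,|s^\top x|\ge\sin\gamma\,|u^\top x|$, and hence $P|s^\top x|\ge|u^\top x|$. So $\langle R,h_u\rangle\ge0$ by \eqref{eq:wedge}, and \eqref{eq:wedge-u} forces $R=0$. Lemma~\ref{lem:moments} then gives $P=0$, a contradiction.

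\emph{Case $\theta<0$.} Now $P<0$ and $\gamma<\psi<\pi$. By \eqref{eq:I}, $I(\gamma)>0$ and
\[
 I(0)-I(\gamma)=\tfrac12(\gamma-\sin\gamma)(1+\cos\gamma)>0 .
\]
On $[\gamma,\pi]$ the function $I(\beta)=\int_0^\gamma\sin\alpha\sin(\beta-\alpha)\dd\alpha$ is concave, and $I(\pi)=I(0)$. Hence $I(\psi)\ge I(\gamma)$, and \eqref{eq:wedge-s} gives $0<(q+P-1)I(\gamma)$. This contradicts
\[
 0=v^\top T=\tfrac q2+P\langle\sigma_s,\sigma_v\rangle-\langle\sigma_u,\sigma_v\rangle\ge\tfrac12(q+P-1).\qedhere
\]
\end{proof}

\section{Confinement and convergence}\label{app:proof}
Loss decay will control $\psi$. The following three signs control the constraints on $P$ and $\gamma$. The third is a version of the projection estimate in \citet[Lemma~B.3]{wang2026}. Put $y=n^\top z=q\sin\gamma$ and $\kappa=\eta\sin\eta/(2\pi)$.

\begin{lemma}\label{lem:signs}
On $\cK$: \textup{(i)} if $P=1$, then $B>0$; \textup{(ii)} if $P\le-12$, then $B\le s^\top T$; \textup{(iii)} $n^\top T\le y/2-\kappa$.
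\end{lemma}

\begin{proof}
(i) Here $B\ge\frac12-\langle\sigma_u,\sigma_s\rangle>0$.

(ii) From $\|z+Ps\|\le3$ we get $q\le|P|+3\le\frac54|P|$ and $s^\top z>0$, so $\gamma<\pi/2$. On $[0,\pi/2]$ we have $\alpha\le\frac\pi2\sin\alpha$, so \eqref{eq:I} gives $I(\gamma)\le\frac\pi4I(0)\le\frac45I(0)$. Thus $qI(\gamma)\le|P|I(0)$, and \eqref{eq:wedge-s} is nonpositive.

(iii) Take the $n$-component of \eqref{eq:T}, and use $P\le1$ and $\sin\gamma\le\sin\psi+\sin|\theta|$:
\begin{align*}
 2\pi n^\top T&=\pi y-(\pi-|\theta|)\sin\psi+(P\sin\gamma-\sin|\theta|)\sin\gamma\\
 &\le\pi y-(\pi-|\theta|-\sin\gamma)\sin\psi .
\end{align*}
Now $\pi-|\theta|=\min\{(\pi-\gamma)+\psi,\ \gamma+(\pi-\psi)\}\ge\sin\gamma+\eta$, and $\sin\psi\ge\sin\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Along the flow $q>0$ and $\|R\|\le1$. So the state lies in $\cK$ exactly when
\begin{equation}\label{eq:constraints}
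 \eta\le\psi\le\pi-\eta,\qquad -20\le P\le1,\qquad y\ge0 .
\end{equation}
Let $J$ be the set of $t\in[0,t_{\max})$ such that \eqref{eq:constraints} holds on $[0,t]$. It is an interval containing $0$, and it is closed in $[0,t_{\max})$. On $J$, the bounds \eqref{eq:rates}, Proposition~\ref{prop:PL}, and Lemma~\ref{lem:moments} give
\begin{equation}\label{eq:core}
 \dot\cL\le-cD\cL,\qquad \|\dot s\|\le\frac{2C_1\cL}{(m-1)D}.
\end{equation}
In particular, $\int_J\|R\|\dd t=O(D^{-1})$ and $\int_J\|\dot s\|\dd t=O(D^{-2})$. Note that $|\dot\psi|=\|\dot n\|=\|\dot s\|$. Since $q$ and $P$ are bounded on $\cK$, Lemma~\ref{lem:dynamics} also gives
\begin{equation}\label{eq:two}
 \frac{\mathrm d}{\mathrm dt}(s^\top z-q_j)=D(B-s^\top T)+O(\|R\|/D),\qquad
 \dot y=-Dn^\top T+O(\|R\|/D).
\end{equation}
We check each constraint on $J$, taking $D_0$ large in terms of $\eta$.

\emph{The angle.} We have $|\psi-\phi|=O(D^{-2})<\eta$, so $\eta<\psi<\pi-\eta$.

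\emph{The upper bound on $P$.} Initially $P=1-1/m<1$. At a first time with $P=1$, Lemma~\ref{lem:signs}(i) would give $\dot P<0$, which is impossible. So $P<1$.

\emph{The lower bound on $P$.} Suppose $P(t)<-12$, and let $t_1<t$ be the last earlier time with $P=-12$. By Lemma~\ref{lem:signs}(ii) and \eqref{eq:two}, the quantity $s^\top z-q_j$ gains at most $O(D^{-2})\le1$ on $[t_1,t]$. Since $q_j(t)<q_j(t_1)$, the same is true of $s^\top z$. Applying $|s^\top z+P|\le3$ at both times gives $P(t)\ge-12-3-1-3=-19$.

\emph{The half-plane.} Lemma~\ref{lem:signs}(iii) and \eqref{eq:two} give $\dot y\ge D(\kappa-y/2)-O(D^{-1})\ge D(\kappa-y)/2$. Since $y(0)=0$, we have $\dot y(0)>0$ and
\begin{equation}\label{eq:y}
 q(t)\ge y(t)\ge\kappa\bigl(1-e^{-Dt/2}\bigr).
\end{equation}

It follows that \eqref{eq:constraints} continues to hold for a short time after any point of $J$. Hence $J=[0,t_{\max})$. On this interval $\|w_k\|^2\le q^2/D$ and $a_j^2\le P^2/D$, so by conservation all weights are bounded. Moreover, $\|w_j\|\ge\sqrt D$, and \eqref{eq:y} keeps $\|w_k\|=q/a_k$ away from zero as $t\to t_{\max}$. The solution thus stays in a compact subset of its domain, and $t_{\max}=\infty$.

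Integrating \eqref{eq:core} from $t_0$ proves \eqref{eq:decay} and \eqref{eq:motion}. Since $\sum_{j\ne k}|q_j|=|P|$, Lemma~\ref{lem:moments} gives \eqref{eq:distance}. Therefore $q_j\to0$ and $z\to u$, so $q_k=\|z\|\to1$ and $s_k=z/\|z\|\to u$.
\end{proof}

\end{document}
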